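# Bregman Douglas-Rachford Splitting for Smooth Optimal Transport on the Torus: Convergence and Acceleration from Small Initial Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze the entropic Bregman Douglas-Rachford splitting (BDRS) method of Ma, Xiao and Zhao for unregularized optimal transport (OT). The method costs one Sinkhorn sweep per iteration, and it is known to cycle on some discrete problems. We prove that, from the standard initialization, it converges to the Brenier solution for the quadratic cost and every pair of smooth positive densities on the flat torus. The step sizes must start small and either stay constant or grow linearly with a small slope. The thresholds depend on the densities.

With a constant step, the objective error is $O(1/k)$ and the multipliers give the Brenier map to accuracy $O(1/k^2)$. For any $\delta\in(0,1)$, growing steps tuned to a budget of $K$ iterations improve these errors to $O(K^{-2+\delta})$ and $O(K^{-4+2\delta})$. In contrast, for distinct marginals, the objective error plus the infeasibility of Sinkhorn's algorithm is $\Omega(1/K)$ at every fixed temperature. We also obtain the corresponding upper bounds on fine uniform grids, with a mesh-independent step threshold, until the iterates nearly reach the grid resolution.

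## 1 Introduction

Douglas-Rachford splitting solves the monotone inclusion $0\in A(x)+B(x)$ by evaluating the resolvents of $A$ and $B$ separately [13]. Ma, Xiao and Zhao [15] replaced these resolvents with Bregman resolvents and called the resulting method BDRS. Their main application is the OT problem

$$
\mathrm{OT}:=\min_{X\ge 0}\Big\{\iint c\,dX\ :\ X\text{ has marginals }\mu\text{ and }\nu\Big\}.\tag{1.1}
$$

With the Boltzmann-Shannon entropy, the multiplier form of the method, called ADEMM in [15], reads

$$
\begin{aligned}
\alpha^k(x)&:=\frac1{\gamma_k}\log\frac{\mu(x)}{\int X^{k-1}(x,y)\,e^{\gamma_k(\beta^{k-1}(y)-c(x,y))}\,dy},\\
\beta^k(y)&:=\frac1{\gamma_k}\log\frac{\nu(y)}{\int X^{k-1}(x,y)\,e^{\gamma_k(\alpha^{k}(x)-c(x,y))}\,dx},\\
X^k(x,y)&:=X^{k-1}(x,y)\,e^{\gamma_k(\alpha^k(x)+\beta^k(y)-c(x,y))}.
\end{aligned}\tag{1.2}
$$

Here $\gamma_k>0$ is the step size. In this paper BDRS always means (1.2), also when the steps vary. We use the standard initialization $X^0\equiv1$, $\beta^0\equiv0$ [19].

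An iteration of (1.2) is as cheap as a sweep of Sinkhorn's algorithm, yet it targets the unregularized problem. For this reason it was suggested in [15] that BDRS can be much better than Sinkhorn's algorithm. However, the convergence analysis in [15] does not cover OT, and the method has since been shown to cycle on specially constructed matrices (see [12]).

This leaves open what happens for transport between smooth densities and for its fine discretizations. In that regime the optimal plan is singular, so its Bregman distance from $X^0$ is infinite. Moreover, the spectral gap of a Sinkhorn sweep tends to zero along the iteration. Neither the usual Bregman argument nor a uniform contraction argument is available.

**Our contributions.** We consider the quadratic cost and smooth positive densities on the flat torus of any dimension.

1. We prove that BDRS converges with steps $\gamma_k=\gamma+\theta k$, for all sufficiently small $\gamma>0$ and all $0\le\theta\le\gamma^2$. The densities need not be close to each other. To our knowledge, this is the first convergence theorem for BDRS on continuous OT.
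2. For such a constant step, we show that the objective error is $O(1/k)$ and that the multipliers give the Brenier map to accuracy $O(1/k^2)$.
3. We show that growing steps accelerate the method. With $\gamma$ small and $\theta$ tuned to the budget $K$, the objective error plus the infeasibility is $O(K^{-2+\delta})$. For $\mu\neq\nu$, we prove a lower bound $\Omega(1/K)$ for Sinkhorn's algorithm at every fixed temperature.
4. We extend the upper bounds to the matrix algorithm on a uniform grid with $n^d$ points, for large $n$, as long as $\gamma_1+\dots+\gamma_k\le n^{2-\delta}$. The step threshold does not depend on $n$.

**Organization.** Section 2 collects preliminaries and reviews earlier work. Section 3 states the main theorem and compares BDRS with Sinkhorn's algorithm. Section 4 treats discrete OT, and Section 5 concludes. The convergence proofs are in the appendices.

## 2 Preliminaries and Existing Algorithms

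Throughout, $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $c(x,y)=\frac12\operatorname{dist}(x,y)^2$. The marginals $\mu,\nu$ are positive $C^\infty$ probability densities on $\mathbb T$. The letters $M$ and $\kappa$ denote large and small positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

### 2.1 The Brenier Map

We use the following regularity theorem.

**Theorem 2.1** (Cordero-Erausquin [9], building on Caffarelli [3]). *There is $g\in C^\infty(\mathbb T)$ such that $\psi(y)=\frac12|y|^2-g(y)$ has a positive definite Hessian on $\mathbb R^d$ and satisfies $\mu(\nabla\psi)\det\nabla^2\psi=\nu$. The map $T=\nabla\psi$ induces a diffeomorphism of $\mathbb T$, and $X^*=(T,\mathrm{id})_\#\nu$ is the unique solution of (1.1).*

The other Kantorovich potential is the smooth periodic function $f(x)=\frac12|x|^2-\psi^*(x)$. On $\mathbb R^d\times\mathbb R^d$, set
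$$\hat c(x,y):=\psi^*(x)+\psi(y)-x\cdot y\asymp|x-T(y)|^2.$$
The reduced cost then satisfies

$$
\bar c(x,y):=c(x,y)-f(x)-g(y)=\min_{j\in\mathbb Z^d}\hat c(x+j,y)\asymp\operatorname{dist}(x,T(y))^2.\tag{2.1}
$$

We measure the error of a plan by
$$\Delta(X):=\iint\operatorname{dist}(x,T(y))^2\,dX.$$
If $X$ has marginals $\mu_X$ and $\nu$, then $W_2^2(X,X^*)\le\Delta(X)$ and

$$
\iint c\,dX-\mathrm{OT}=\iint\bar c\,dX+\int f\,(\mu_X-\mu).\tag{2.2}
$$

### 2.2 Sinkhorn's Algorithm and Annealing

**Definition 2.2.** For an inverse temperature $\tau\ge0$ and a function $b$ on $\mathbb T$, let

$$
\Pi_\tau[b](x,y):=\frac{\mu(x)\,e^{b(y)-\tau c(x,y)}}{\int e^{b(y')-\tau c(x,y')}\,dy'},\qquad
\rho_\tau[b](y):=\int\Pi_\tau[b](x,y)\,dx .
$$

The *Sinkhorn map* is $S_\tau(b):=b-\log(\rho_\tau[b]/\nu)$.

The map $S_\tau$ preserves order and commutes with adding constants, so it is nonexpansive in the supremum norm. By Birkhoff's theorem [2], it is a strict contraction of $C(\mathbb T)/\mathbb R$ in the oscillation norm, uniformly for bounded $\tau$. We denote its fixed point by $b^*_\tau$.

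Sinkhorn's algorithm [10] iterates $S_\tau$ with $\tau$ fixed. Berman [1] showed that on the torus it approximates a parabolic Monge-Ampère flow. He deduced that $O(\tau\log\tau)$ sweeps give the potential to accuracy $O(\tau^{-1}\log\tau)$. Low-temperature expansions of the entropic cost, and the removal of bias by Richardson extrapolation, appear in [7, 8].

Annealed versions let $\tau$ increase. For concave schedules, Chizat [6] showed that the increments of $\tau$ must in general tend to zero. Lipinski and Buze [14] proved convergence of a potential-preserving variant under conditions that include $\sum_k1/\tau_k=\infty$. Our results allow $\tau_k$ to grow quadratically.

### 2.3 BDRS and Related Methods

Chin and Schiffer [5] observed that BDRS coincides with the method IPOT [18] with one inner sweep, and that it is annealed Sinkhorn with momentum. In our notation, put
$$\tau_k:=\sum_{j=1}^k\gamma_j,\qquad b_k:=\sum_{j=1}^k\gamma_j\beta^j.$$
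With $b_0=\tilde b_1=0$, the iteration (1.2) becomes

$$
b_k=S_{\tau_k}(\tilde b_k),\qquad
\tilde b_{k+1}=b_k+\frac{\gamma_{k+1}}{\gamma_k}(b_k-b_{k-1}),\qquad
X^k=\Pi_{\tau_k}[\tilde b_k]\,e^{b_k-\tilde b_k}.\tag{2.3}
$$

The existing convergence results concern a fixed finite problem. As reported in [12], Ma proved convergence for zero cost and small cross-ratios, and he also constructed a periodic orbit. Lemley [12] found attracting cycles. He also proved convergence for zero cost when the matrix has two rows, two columns, or cross-ratios at most 43.

The closest positive result is due to Hou and Toh [11]. For each discrete OT problem, they prove R-linear convergence of a closely related entropic ADMM with a sufficiently large fixed penalty. Theorem 3.1 shows that the continuous problem behaves differently: with a small constant step, $\Delta(X^k)$ has exact order $1/k$.

## 3 Convergence and Acceleration of BDRS

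Let $\mu^k$ be the first marginal of $X^k$. The second marginal equals $\nu$ by construction. Let $T^k(y):=y-\nabla\beta^k(y)$ be the map defined by the current multiplier.

**Theorem 3.1.** *Let $\mu,\nu$ be smooth positive probability densities on $\mathbb T$, and fix integers $\ell\ge0$ and $N\ge1$. There is $\gamma_*>0$ with the following property. For each $\gamma\in(0,\gamma_*]$ there is $M$ such that, for all $\theta\in[0,\gamma^2]$ and $k\ge1$, BDRS with $\gamma_k=\gamma+\theta k$ satisfies*

$$
M^{-1}\tau_k^{-1}\le\Delta(X^k)\le M\tau_k^{-1},\tag{3.1}
$$

$$
\|T^k-T\|_{C^\ell}+\|\mu^k/\mu-1\|_\infty\le M\big(\tau_k^{-2}+\theta^N/k\big),\tag{3.2}
$$

$$
\Big|\iint c\,dX^k-\mathrm{OT}\Big|\le M\big(\tau_k^{-1}+\theta^N/k\big).\tag{3.3}
$$

The proof is in Appendices A and B. Since $\tau_k=\gamma k+\theta k(k+1)/2$ and $M$ does not depend on $\theta$, three regimes follow at once.

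**Corollary 3.2.** *Let $\mu,\nu$ and $\gamma\le\gamma_*$ be as in Theorem 3.1.*

1. *If $\theta=0$, the objective error is $O(1/k)$, and the errors in (3.2) are $O(1/k^2)$.*
2. *If $\theta\in(0,\gamma^2]$ is fixed, then $W_2^2(X^k,X^*)=O(1/k^2)$.*
3. *Let $\delta\in(0,1)$, $N\ge3/\delta$ and $\theta=\gamma^2K^{-\delta}$. After $K$ iterations, the objective error is $O(K^{-2+\delta})$, and the errors in (3.2) are $O(K^{-4+2\delta})$.*

**Remark 3.3.** The square in (3.2) comes from a Richardson extrapolation that is built into the method. The entropic potential behaves like $\tau g+u_0+O(1/\tau)$ for a fixed function $u_0$. The multiplier $\beta^k$ is a difference quotient in $\tau$, so $u_0$ cancels.

### 3.1 Connection to a Damped Wave Equation

The following formal computation motivates the proof but is not used in it. Take $\theta=0$, $\varphi=\frac12|y|^2-b_k/\tau_k$ and $t=2\sqrt{k/\gamma}$. To leading order, (2.3) becomes

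$$
\varphi_{tt}+\frac3t\varphi_t=\log\frac{\mu(\nabla\varphi)\det\nabla^2\varphi}{\nu}.
$$

This is a hyperbolic counterpart of Berman's flow, with the friction $3/t$ of Nesterov's method [17]. The comparison principle used in [1] is therefore lost.

We use an energy method instead. Near the Brenier potential, one Sinkhorn sweep is close to one step of a heat semigroup. The viscosity of that step absorbs the nonlinear terms, uniformly as the temperature tends to zero.

### 3.2 Comparison with Sinkhorn's Algorithm

**Theorem 3.4.** *Let $\mu\ne\nu$ be smooth positive probability densities on $\mathbb T$. Let $Y^k$ be the plan after $k$ sweeps of Sinkhorn's algorithm at inverse temperature $\tau$, started from $b=0$. There is $\kappa>0$ such that, for all $\tau>0$ and $k\ge1$,*

$$
\Delta(Y^k)\ge\frac\kappa k,\qquad
\Big|\iint c\,dY^k-\mathrm{OT}\Big|+\|\mu_{Y^k}-\mu\|_1\ge\frac\kappa k .
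$$

*Proof.* By (2.1) and (2.2), the first bound implies the second. The function $\rho_\tau[0]$ is an average of translates of $\mu$, so $\|S_\tau(0)\|_\infty\le M$ uniformly in $\tau$. By nonexpansiveness, every sweep changes $b$ by at most $M$. Hence $Y^k\ge e^{-M}\Pi$, where $\Pi=\Pi_\tau[b]$ and $\|b\|_\infty\le Mk$. It suffices to bound $\Delta:=\Delta(\Pi)$.

Jensen's inequality and the scaling bound $\int e^{-\tau c/2}dy\le2^{d/2}\int e^{-\tau c}dy$ give

$$
\frac\tau2\iint c\,d\Pi\le\log\iint e^{\tau c/2}d\Pi\le2Mk+\frac d2\log2 .
$$

Since $\operatorname{dist}(x,T^{-1}x)\le\operatorname{dist}(x,y)+M\operatorname{dist}(x,T(y))$, we obtain $W_2^2(\mu,\nu)\le M(k/\tau+\Delta)$. Thus either $\Delta\ge\kappa$ or $\tau\le Mk$.

Next define the vector field $V_i(x,y)=\sin(2\pi(x-T(y))_i)/(2\pi)$. Both $|V|$ and $|\nabla_x\bar c|$ are at most $M\operatorname{dist}(x,T(y))$ almost everywhere. Also,

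$$
\nabla_x\log\Pi=\nabla\log\mu-\tau\big(\nabla_x\bar c-\mathbb E_\Pi[\nabla_x\bar c\mid x]\big).
$$

Integration by parts in $x$ and the Cauchy-Schwarz inequality yield

$$
d-M\Delta\le\iint\operatorname{div}_xV\,d\Pi\le M\sqrt\Delta+M\tau\Delta .
$$

Hence $\Delta\ge\kappa/(1+\tau)$, which completes the proof. ∎

Theorem 3.4 concerns the plans that Sinkhorn's algorithm itself produces. It does not restrict annealed, extrapolated or post-processed variants.

## 4 Applications to Discrete Optimal Transport

Let $\Lambda=(n^{-1}\mathbb Z/\mathbb Z)^d=\{x_i\}$ and $C_{ij}=c(x_i,x_j)$. Let $\mathbf r$ and $\mathbf c$ be the probability vectors proportional to $(\mu(x_i))$ and $(\nu(x_j))$, and let $\mathrm{OT}_n$ be the value of the resulting linear program. With sums in place of integrals, (1.2) is the matrix algorithm of [15].

**Theorem 4.1.** *Let $\mu,\nu,N$ be as in Theorem 3.1. There is $\gamma_*\in(0,\frac12]$, independent of $n$, with the following property. For each $\gamma\in(0,\gamma_*]$ and $\delta\in(0,1)$ there are $n_0$ and $M$ such that, for all $n\ge n_0$ and $\theta\in[0,\gamma^2]$, the matrix iterates with $\gamma_k=\gamma+\theta k$ satisfy*

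$$
\langle C,X^k\rangle\le\mathrm{OT}_n+M\big(\tau_k^{-1}+\theta^N/k\big),
$$

$$
\max_i\Big|\frac{(X^k\mathbf 1)_i}{\mathbf r_i}-1\Big|+\operatorname{osc}_\Lambda(\beta^k-g)\le M\big(\tau_k^{-2}+\theta^N/k\big)
$$

*whenever $k\ge1$ and $\tau_k\le n^{2-\delta}$.*

The proof is in Appendix C. For example, take $N\ge3/\delta$ and $\theta=\gamma^2n^{-\delta}$. Then $n$ sweeps produce a matrix with exact column sums, relative row error $O(n^{-4+2\delta})$, and cost at most $\mathrm{OT}_n+O(n^{-2+\delta})$.

## 5 Concluding Remarks

For smooth positive densities on the torus and small initial steps, BDRS converges to the Brenier solution. With suitably growing steps, it is almost quadratically faster than Sinkhorn's algorithm at any fixed temperature. Our threshold $\gamma_*$ is not explicit. We do not treat large initial steps, domains with boundary, or the grid iteration beyond $\tau_k=n^{2-\delta}$.

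## Appendix A. The Sinkhorn Map at Low Temperature

Potentials are taken modulo additive constants and are represented with $\nu$-mean zero. Let $H=\nabla^2\psi$ and

$$
Lw:=-\nu^{-1}\operatorname{div}(\nu H^{-1}\nabla w),\qquad \|w\|_j:=\|L^{j/2}w\|_{L^2(\nu)}.
$$

The operator $L$ is elliptic and self-adjoint in $L^2(\nu)$, with smallest nonzero eigenvalue $\lambda_1$. Thus $\|\cdot\|_j$ is equivalent to the Sobolev norm of $H^j(\mathbb T)/\mathbb R$.

Fix an integer $m>d+\ell+2$. Write $s=\tau^{-1/2}$, assumed small, and define

$$
[w]_s:=s\|w\|_{m+1}+s^2\|w\|_{m+2},\qquad
|G|_s:=s^{-1}\|G\|_{m-1}+s^2\|G\|_{m+2}.
$$

### A.1 An integral formula

Define $S^\circ_\tau$ and $\rho^\circ$ as in Definition 2.2, with $e^{-\tau c(x,y)}$ replaced by the periodized Gaussian $\sum_{j\in\mathbb Z^d}e^{-\tau|x+j-y|^2/2}$.

Let $b=\tau g+v$ and $\varphi=\psi-s^2v$. Unfold both integrals to $\mathbb R^d$, and substitute $x=p+s\xi$ and $y'=y+s\zeta$ for an arbitrary center $p$. This gives

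$$
\rho^\circ(y)=\int\frac{\mu(p+s\xi)}{Z(\xi)}\,d\xi,\qquad
Z(\xi)=\int e^{\xi\cdot\zeta-U(\zeta)}d\zeta,\tag{A.1}
$$

where $U(\zeta)=s^{-2}\big(\varphi(y+s\zeta)-\varphi(y)-s\,p\cdot\zeta\big)$. Put
$$Q_\varphi(\zeta):=\int_0^1(1-t)\,\nabla^2\varphi(y+ts\zeta)[\zeta,\zeta]\,dt.$$
We use two centers:

$$
p=\nabla\varphi(y),\qquad U=Q_\varphi;\tag{A.2}
$$

$$
p=\nabla\psi(y),\qquad U=Q_\psi-\big(v(y+s\zeta)-v(y)\big).\tag{A.3}
$$

Suppose that $\nabla^2\varphi\asymp I$ and, for (A.3), that $s\|\nabla v\|_\infty\le M$. Then $U(0)=0$, $|\nabla U(0)|\le M$ and $\nabla^2U\asymp I$. The maximizer of $\xi\cdot\zeta-U(\zeta)$ therefore has norm at most $M(1+|\xi|)$. It follows that $\rho^\circ\asymp1$ and

$$
\frac1{Z(\xi)}\le Me^{-\kappa|\xi|^2},\qquad
\frac{e^{\xi\cdot\zeta-U(\zeta)}}{Z(\xi)}\le Me^{-\kappa(|\zeta|-M(1+|\xi|))_+^2}.\tag{A.4}
$$

Every derivative of $\log\rho^\circ$ with respect to $y$, $s$ or another parameter is a finite sum of multiple integrals. Each integrand is a product of the weights in (A.4), powers of $1/\rho^\circ$, and derivatives of $\mu(p+s\xi)$ and of $U$. Each $\xi$-integral carries a factor $1/Z(\xi)$. The majorants in (A.4) do not depend on $y$, and they absorb all polynomials in the integration variables. We use this observation repeatedly.

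For $\varphi=\psi-\chi$ with $\|\chi\|_{C^2}$ small, define $F_s(\chi):=\log(\rho^\circ/\nu)$ by (A.1) and (A.2). Then

$$
S^\circ_\tau(\tau g+v)=\tau g+v-F_s(s^2v).\tag{A.5}
$$

For smooth $\chi$, the function $F_s(\chi)$ is smooth in $y$, in $s$ (including $s=0$), and in any parameters on which $\chi$ depends smoothly. It is even in $s$, by the substitution $(\xi,\zeta)\mapsto(-\xi,-\zeta)$.

At $s=0$ the integrals are Gaussian, and we recover Berman's Monge-Ampère operator $F_0(\chi)=\log\big(\mu(\nabla\varphi)\det\nabla^2\varphi/\nu\big)$. Since the cofactor matrix of $H$ is divergence free,

$$
F_0(0)=0,\qquad dF_0(0)=L.\tag{A.6}
$$

### A.2 Comparison with the heat semigroup

**Lemma A.1.** *Let $u$ range over a bounded subset of $C^\infty(\mathbb T)$. For small $s$ and $[w]_s\le1$,*

$$
S_\tau(\tau g+u+w)=S^\circ_\tau(\tau g+u)+e^{-s^2L}w+G,
$$

*where*

$$
|G|_s\le M\big(s^{1/4}+[w]_s\big)\,s^2\|w\|_{m+2}+Me^{-\kappa\tau}.
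$$

*The same holds with $S_\tau^\circ$ on the left-hand side.*

*Proof.* Let $P_s$ be the derivative of $S_\tau^\circ$ at $\tau g+u$. Write $G=G_1+G_2+G_3$, where:

- $G_1=(P_s-e^{-s^2L})w$;
- $G_2$ is the second-order Taylor remainder of $S^\circ_\tau$;
- $G_3=(S_\tau-S^\circ_\tau)(\tau g+u+w)$.

By Sobolev embedding, (A.4) applies to $v=u+tw$ for all $t\in[0,1]$.

*The term $G_1$.* Differentiating (A.1) with the center (A.3) gives

$$
P_sw(y)=\int\Gamma(s,y,\zeta)\,w(y+s\zeta)\,d\zeta,\qquad
\Gamma=\frac1{\rho^\circ}\int\frac{\mu(p+s\xi)\,e^{\xi\cdot\zeta-U(\zeta)}}{Z(\xi)^2}\,d\xi .
$$

By (A.4), $\Gamma$ is smooth and all its derivatives decay rapidly in $\zeta$, uniformly in $(s,y)$. At $s=0$, the variable $\xi$ is centered Gaussian with covariance $H$. Given $\xi$, the variable $\zeta$ is Gaussian with mean $H^{-1}\xi$ and covariance $H^{-1}$. So $\Gamma(0,y,\cdot)$ is the centered Gaussian density with covariance $2H(y)^{-1}$.

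By (A.5), (A.6) and evenness, the third-order Taylor polynomial of $s\mapsto P_sw$ is $w-s^2Lw$. The kernel formula gives $\|\partial_s^4P_sw\|_j\le M\|w\|_{j+4}$. Hence

$$
\|(P_s-e^{-s^2L})w\|_j\le Ms^4\|w\|_{j+4}.\tag{A.7}
$$

Next, in $(\partial_s+2sL)P_sw$, move all derivatives of $w$ onto $\Gamma$ by integrating by parts in $\zeta$. The result is an operator of the same form. The only apparently singular part of its kernel is

$$
-s^{-1}\operatorname{div}_\zeta\big(\zeta\Gamma+2H^{-1}\nabla_\zeta\Gamma\big).
$$

The expression in parentheses vanishes at $s=0$. So this operator is bounded in $\|\cdot\|_j$, uniformly in $s$. Duhamel's formula gives

$$
\|(P_s-e^{-s^2L})w\|_j=\Big\|\int_0^se^{-(s^2-t^2)L}(\partial_t+2tL)P_tw\,dt\Big\|_j\le Ms\|w\|_j.\tag{A.8}
$$

Apply (A.7) to the spectral part of $w$ where $L^{1/2}\le s^{-3/4}$, and apply (A.8) to the rest. This gives $\|G_1\|_{m-1}\le Ms^{13/4}\|w\|_{m+2}$. Together with (A.8) for $j=m+2$, it yields $|G_1|_s\le Ms^{9/4}\|w\|_{m+2}$.

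*The term $G_2$.* We have
$$G_2=-\int_0^1(1-t)\,\partial_t^2\log\rho^\circ[\tau g+u+tw]\,dt.$$

First use the center (A.2), and take at most $m-1$ derivatives in $y$. Every term contains at least two factors that are translates of derivatives of $s^2w$. Their orders are at most $2+j_i$, with $\sum j_i\le m-1$. All but one of them have $j_i\le(m-1)/2$, so they are bounded in $L^\infty$ by $Ms^2\|w\|_{m+1}\le M$. We estimate the remaining factor in $L^2$, using (A.4) and Minkowski's inequality. Thus

$$
\|G_2\|_{m-1}\le Ms^4\|w\|_{m+1}^2 .
$$

Now use the center (A.3), and take at most $m+2$ derivatives in $y$. Every term contains at least two factors of the form $\nabla^{j_i}w(y+s\zeta)-\nabla^{j_i}w(y)$, with $\sum j_i\le m+2$. Since $m>d+2$, all but one of them are bounded by $Ms|\zeta|\,\|w\|_{m+1}\le M|\zeta|$. The remaining factor has $L^2$ norm at most $M\|w\|_{m+2}$. Thus

$$
\|G_2\|_{m+2}\le Ms\|w\|_{m+1}\|w\|_{m+2}.
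$$

These two estimates give $|G_2|_s\le M[w]_s\,s^2\|w\|_{m+2}$.

*The term $G_3$.* Let $\mathcal K$ be the integral operator with kernel $e^{-\tau\bar c}$. Then

$$
S_\tau(\tau g+v)=\tau g+\log\nu-\log\mathcal K^\top\big(\mu/\mathcal Ke^v\big).\tag{A.9}
$$

The same formula holds for $S^\circ_\tau$, with the operator $\mathcal K^\circ$ whose kernel is $\sum_je^{-\tau\hat c(x+j,y)}$. By (2.1), the kernel of $\mathcal K$ is the largest term of this sum. The two kernels differ by at most $Me^{-\kappa\tau}$, because $|x+j-T(y)|<\frac12$ for at most one $j$.

Both kernels equal $e^{\tau(f(x)+g(y))}$ times a function of $x-y$. Differentiating with $x-y$ fixed shows that $\mathcal K$, $\mathcal K^\circ$ and their transposes have norms $O(\tau^{m+2})$ on $H^{m+2}(\mathbb T)$. The corresponding differences have norms $O(\tau^{m+2}e^{-\kappa\tau})$.

For $v=u+w$ we have $\|v\|_\infty\le M\sqrt\tau$ and $\|v\|_{m+2}\le M\tau$. Also $\mathcal K1\ge\kappa s^d$ and $\mathcal K^\top1\ge\kappa s^d$, and $H^{m+2}(\mathbb T)$ is an algebra. Hence all the positive functions formed in evaluating (A.9), and their reciprocals, have Sobolev norm at most $e^{M\sqrt\tau}$. Therefore $\|G_3\|_{m+2}\le e^{M\sqrt\tau-\kappa\tau}$, which suffices after decreasing $\kappa$. ∎

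## Appendix B. The Convergence Analysis of BDRS

We prove Theorem 3.1. Assume $\gamma\le\frac12$ and put $J=2N+2$. Until Section B.4, the constants do not depend on $\gamma$, $\theta$ or $k$.

The identity $\gamma_k\gamma_{k+1}=\gamma\gamma_1+2\theta\tau_k$ and the bound $\gamma_{k+1}\le2\gamma_k$ imply

$$
\theta\tau_k\le\gamma_k^2\le2\gamma^2+2\theta\tau_k,\qquad\tau_{k+1}\le3\tau_k.\tag{B.1}
$$

### B.1 An approximate trajectory

Following a classical idea of Strang [16], we compare the iterates with a high-order approximate solution of (2.3). Set

$$
q_k=(s_k,h_k,a_k):=\big(\tau_k^{-1/2},\ \gamma_k\tau_k^{-1/2},\ \theta\tau_k^{1/2}/\gamma_k\big).
$$

By (B.1), $a_k\le\sqrt\theta\le h_k$ and $|q_k|^2\le3(\tau_k^{-1}+\theta)$. Moreover, $q_{k-1}=\Psi(q_k)$, where

$$
\Psi(s,h,a):=\Big(\frac{s}{\sqrt{1-sh}},\ \frac{h(1-sa)}{\sqrt{1-sh}},\ \frac{a\sqrt{1-sh}}{1-sa}\Big).
$$

For a function $u$ of a small variable $q=(s,h,a)$, the extrapolation in (2.3) becomes

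$$
\tilde u:=u\circ\Psi+\frac{u\circ\Psi-u\circ\Psi\circ\Psi}{1-sa}.
$$

**Lemma B.1.** *There are $u_0\in C^\infty(\mathbb T)$ and a polynomial $W(q)$ with coefficients in $C^\infty(\mathbb T)$ such that $u:=u_0+s^2W$ satisfies, in every $C^j(\mathbb T)/\mathbb R$,*

$$
u-u\circ\Psi=O\big(s^3(|h|+|a|)\big),\qquad\tilde u-u=O(s^4),
$$

$$
R:=\tilde u-F_s(s^2\tilde u)-u=O(s^4|q|^J).
$$

*Proof.* Composition with $\Psi$ multiplies a monomial in $q$ by an analytic function of $(sh,sa)$ that equals $1$ at the origin. The pair $(sh,sa)$ itself changes only at second order. So for a monomial $\mathfrak m$, the first-order terms of $\tilde{\mathfrak m}/\mathfrak m-1$ cancel. Thus $\tilde{\mathfrak m}-\mathfrak m$ equals $s^2\mathfrak m$ times an analytic function that is $O(|q|^2)$. This proves the first two bounds for any $W$.

By (A.6) and evenness, $F_s(s^2u_0)=s^2(Lu_0+\phi)+O(s^4)$ for a fixed smooth function $\phi$. Since $L$ is invertible on $C^\infty(\mathbb T)/\mathbb R$, we may take $u_0=-L^{-1}\phi$. Then $s^{-4}R$ is smooth in $q$ for any $W$.

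Adding a homogeneous polynomial $W_j$ of degree $j$ to $W$ changes $s^{-4}R$ by $-LW_j+O(|q|^{j+1})$. We can therefore remove its Taylor terms of degrees $0,\dots,J-1$ successively. ∎

Define $w_k:=b_k-\tau_kg-u(q_k)$ and $\epsilon_k:=\theta/\gamma_k\le\sqrt\theta\,s_k$. Note that $\gamma_{k+1}/\gamma_k=1+\epsilon_k$. The extrapolation reproduces $\tau_kg$ exactly, so

$$
\tilde b_{k+1}=\tau_{k+1}g+\tilde u(q_{k+1})+\tilde w_{k+1},\qquad
\tilde w_{k+1}=w_k+(1+\epsilon_k)(w_k-w_{k-1}).
$$

By (A.5),

$$
w_{k+1}=e^{-L/\tau_{k+1}}\tilde w_{k+1}+G+R(q_{k+1}),\tag{B.2}
$$

where $G$ is the remainder in Lemma A.1 for the perturbation $\tilde w_{k+1}$.

### B.2 An energy inequality

For $\omega>0$ and real $w,z$, put $\sigma=1-e^{-\omega}$ and

$$
E_\omega(w,z):=z^2+\sigma w^2+\kappa_0\omega^2\big(2w^2+(w-z)^2\big),\qquad
D_\omega(w,z):=\omega z^2+\omega^2(w^2+z^2).
$$

The first two terms of $E_\omega$ are the usual energy of an inertial method. The last term captures the smoothing at high frequencies.

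**Lemma B.2.** *For a small absolute constant $\kappa_0>0$, the following hold.*

1. *If $w'=e^{-\omega}(w+z)+G$ and $z'=w'-w$, then*
$$E_\omega(w',z')\le E_\omega(w,z)-\kappa D_\omega(w,z)+M(\omega^{-1}+\omega^2)G^2.$$
2. *If $0\le\epsilon\le1$ and $0<(1+\epsilon)^2\omega'\le\omega$, then*
$$E_{\omega'}((1+\epsilon)w,z)\le E_\omega(w,z)+M\epsilon D_\omega(w,z).$$

*Proof.* For $G=0$, direct expansion shows that $E_\omega(w',z')-E_\omega(w,z)$ equals

$$
-\sigma z^2-e^{-\omega}\sigma^2(w+z)^2+\kappa_0\omega^2\big[2e^{-2\omega}(w+z)^2-w^2-(w-z)^2\big].
$$

If $\omega\le2$, the first two terms are at most $-\kappa D_\omega$, and they absorb the third when $\kappa_0$ is small. If $\omega\ge2$, the bracket is at most $-\frac12(w^2+(w-z)^2)$, because $(w+z)^2\le5(w^2+(w-z)^2)$. In both cases we also have $D_\omega(w',z')\le MD_\omega(w,z)$.

Adding $G$ to both $w'$ and $z'$ increases the energy by at most
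$$M(\omega^{-1/2}+\omega)\,|G|\,D_\omega(w,z)^{1/2}+M(1+\omega^2)G^2.$$
Young's inequality proves part 1.

For part 2, note that $\frac{d}{dt}\big[t(1-e^{-\omega/t})\big]\le\omega^2/2$ for $t\ge1$. Hence
$$(1+\epsilon)^2(1-e^{-\omega'})\le\sigma+M\epsilon\omega^2.$$
The last term of the energy increases by at most $M\epsilon\omega^2(w^2+z^2)$. ∎

We now put (B.2) in the form of part 1. Define

$$
z_k:=w_k-(1+\epsilon_k)w_{k-1},\qquad
w_k^+:=(1+\epsilon_{k+1})w_k,\qquad
A_k:=L/\tau_k-\epsilon_{k+1}^2 .
$$

For $\theta\le\lambda_1/2$ we have $L/(2\tau_k)\le A_k\le L/\tau_k$. Furthermore,

$$
\gamma_{k+1}^2A_k=(1+\epsilon_k)\big(\gamma\gamma_1/\tau_k+2\theta\big)L-\theta^2
$$

is nonincreasing in $k$. Equivalently,

$$
(1+\epsilon_{k+1})^2A_{k+1}\le A_k.\tag{B.3}
$$

Linearly growing steps are familiar from accelerated primal-dual methods [4], where strong convexity compensates for their growth. Here the compensation is (B.3), which comes from the falling temperature.

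Since $\epsilon_{k+1}=\epsilon_k/(1+\epsilon_k)$, we have

$$
\tilde w_{k+1}=\big(1+\epsilon_k^2+O(\epsilon_k^3)\big)w_k^++z_k,\qquad
e^{-L/\tau_{k+1}}=\big(1-\epsilon_k^2+O(\epsilon_k^3)\big)e^{-A_{k+1}},
$$

where the $O$-terms are scalars. Thus (B.2) becomes

$$
w_{k+1}=e^{-A_{k+1}}(w_k^++z_k)+G',\qquad z_{k+1}=w_{k+1}-w_k^+,\tag{B.4}
$$

with
$$G'=G+R(q_{k+1})+e^{-A_{k+1}}\big(O(\epsilon_k^3)w_k+O(\epsilon_k^2)z_k\big).$$

Expand $w_k$ and $z_k$ in an orthonormal eigenbasis of $L$. For each eigenvalue $\lambda>0$, let $\omega$ be the corresponding eigenvalue of $A_k$. Let $\mathsf E_k$ and $\mathsf D_k$ be the sums of $\lambda^mE_\omega$ and $\lambda^mD_\omega$, evaluated at the coefficients of $(w_k,z_k)$. With $s=s_k\asymp s_{k+1}$,

$$
\begin{aligned}
\mathsf E_k&\asymp\|z_k\|_m^2+s^2\|w_k\|_{m+1}^2+s^4\big(\|w_k\|_{m+2}^2+\|z_k\|_{m+2}^2\big),\\
\mathsf D_k&\asymp s^2\|z_k\|_{m+1}^2+s^4\big(\|w_k\|_{m+2}^2+\|z_k\|_{m+2}^2\big).
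\end{aligned}
$$

In particular,
$$\mathsf D_k\ge\kappa\mathsf E_k/\tau_k,\qquad [\tilde w_{k+1}]_s\le M\mathsf E_k^{1/2},\qquad s^2\|\tilde w_{k+1}\|_{m+2}\le M\mathsf D_k^{1/2}.$$

When $\mathsf E_k$ is small, Lemmas A.1 and B.1 and the bound $\epsilon_k\le\sqrt\theta\,s$ give

$$
|G'|_s\le M\big(s^{1/4}+\theta+\mathsf E_k^{1/2}\big)\mathsf D_k^{1/2}+Ms^3|q_{k+1}|^J+Me^{-\kappa\tau_k}.
$$

On the other hand, apply Lemma B.2 in each eigenspace, using (B.3) and (B.4). This gives

$$
\mathsf E_{k+1}\le\mathsf E_k-(\kappa-M\epsilon_{k+1})\mathsf D_k+M|G'|_s^2 .
$$

Consequently there is $\delta_0>0$ with the following property. If $\tau_k$ is large, $\theta$ is small and $\mathsf E_k\le\delta_0$, then

$$
\mathsf E_{k+1}\le\Big(1-\frac\kappa{\tau_k}\Big)\mathsf E_k+\frac M{\tau_k}\big(\tau_k^{-J}+\theta^J\big)\le\delta_0.\tag{B.5}
$$

### B.3 Reaching the region of small energy

**Lemma B.3.** *For all large $\tau$, we have $\|b^*_\tau-\tau g-u(s,0,0)\|_{m+2}\le1$.*

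*Proof.* At $q=(s,0,0)$ we have $\tilde u=u$. So $\tau g+u+w$ is a fixed point of $S_\tau$ exactly when

$$
w=(I-e^{-s^2L})^{-1}\big(G(w)+R\big),
$$

where $G(w)$ is the remainder in Lemma A.1. The spectral theorem gives $s^2\|(I-e^{-s^2L})^{-1}G\|_{m+2}\le M|G|_s$.

For $\|w\|_{m+2}\le1$, the right-hand side of the fixed point equation therefore has $\|\cdot\|_{m+2}$-norm $O(s^{1/4})$. This ball is convex and compact in the norm $\|\cdot\|_{m+1}$, and the map is continuous in that norm. Schauder's theorem and the uniqueness of $b_\tau^*$ complete the proof. ∎

**Lemma B.4.** *Fix $\bar\tau>0$, and let $k_0$ be the first index with $\tau_{k_0}\ge\bar\tau$. For all fixed $i,j\ge0$, we have $b_{k_0-i}\to b^*_{\bar\tau}$ in $C^j(\mathbb T)/\mathbb R$ as $\gamma\to0$, uniformly in $\theta\in[0,\gamma^2]$.*

*Proof.* We first work in $C(\mathbb T)/\mathbb R$, with $\tau\in[0,\bar\tau+1]$. In this range $\gamma_k=O(\gamma)$ by (B.1), and $\epsilon_k\le\gamma$. The map $S_\tau(b)$ is smooth in $(\tau,b)$, with derivatives bounded on bounded sets, and $b_\tau^*$ is Lipschitz in $\tau$.

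The derivative of $S_\tau$ at $b_\tau^*$ is $w\mapsto\mathbb E[\mathbb E[w\mid x]\mid y]$ under the entropic plan. This operator is compact and strictly contractive, and it is positive semidefinite in $L^2(\nu)$. So its spectrum lies in $[0,1)$.

Consider the frozen iteration $\Phi_\tau(b,b')=(S_\tau(2b-b'),b)$. The spectrum of its derivative at $(b_\tau^*,b_\tau^*)$ consists of the roots of $t^2-2\lambda t+\lambda=0$, with $\lambda$ in the preceding spectrum. These roots have modulus $\sqrt\lambda<1$.

By compactness in $\tau$, some fixed power $n_1$ of this derivative has norm at most $1/4$ for all $\tau$. Hence $\Phi_\tau^{n_1}$ halves the distance to $(b_\tau^*,b_\tau^*)$ on a ball whose radius does not depend on $\tau$.

On that ball, $n_1$ steps of (2.3) differ from $\Phi_\tau^{n_1}$ by $O(\gamma)$. During these steps the fixed point also moves by $O(\gamma)$. The distances $d_i$ from the fixed point at the ends of successive blocks thus satisfy
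$$d_{i+1}\le d_i/2+O(\gamma).$$

For every $b$ we have $\operatorname{osc}(S_\tau(b)-\log\nu)\le\tau\max c$. So the pair $(b_2,b_1)$ starts at distance $O(\gamma)$. It follows that $b_k-b^*_{\tau_k}=O(\gamma)$ for $1\le k\le k_0$, which proves the case $j=0$.

The kernel $e^{-\tau c}$ is a Lipschitz function of $x-y$, so convolution with it gains one derivative. Hence $(\tau,b)\mapsto S_\tau(b)$ is continuous from $[0,\infty)\times C^j$ to $C^{j+1}$. By (2.3), the claim for $j$ and all $i$ implies the claim for $j+1$ and all $i$. ∎

As $\gamma\to0$, both $q_{k_0}$ and $q_{k_0-1}$ tend to $(\bar\tau^{-1/2},0,0)$. For large $\bar\tau$, the two lemmas give $\|z_{k_0}\|_{m+2}\to0$ and $\limsup\|w_{k_0}\|_{m+2}\le1$. Hence $\limsup\mathsf E_{k_0}\le M/\bar\tau$.

We first fix $\bar\tau$ large, and then take $\gamma_*$ small, so that $\mathsf E_{k_0}\le\delta_0/2$. By induction, (B.5) holds for all $k\ge k_0$.

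### B.4 The rates

*Decay of the energy.* Let $V_k=\tau_k^{-J}+M_1\theta^J$, and let $\kappa$ be the constant in (B.5). By (B.1), $\gamma_{k+1}\le3\gamma+3\sqrt{\theta\tau_k}$. So for small $\gamma_*$ and large $M_1\ge1$,

$$
V_k-V_{k+1}\le J\gamma_{k+1}\tau_k^{-J-1}\le\frac{\kappa}{2\tau_k}V_k .
$$

Induction in (B.5) gives $\mathsf E_k\le MV_k$, that is,

$$
\mathsf E_k^{1/2}\le M\big(\tau_k^{-N-1}+\theta^{N+1}\big),\qquad k\ge k_0.\tag{B.6}
$$

From now on the constants may depend on $\gamma$. There are boundedly many indices $k\le k_0$, and Theorem 3.1 holds for them by positivity and compactness in $\theta$. Let $k>k_0$ and $s=s_k$.

*The plan.* The function $\tilde b_k-\tau_kg$ is $M/s$-Lipschitz. Put $r=\operatorname{dist}(x,T(y))/s$. Then (2.1) and Definition 2.2 give

$$
\kappa s^{-d}e^{-Mr^2}\le\Pi_{\tau_k}[\tilde b_k](x,y)\le Ms^{-d}e^{-\kappa r^2}.
$$

Thus $\rho:=\rho_{\tau_k}[\tilde b_k]\asymp1$, and $X^k=\Pi_{\tau_k}[\tilde b_k]\,\nu/\rho$ obeys the same bounds. This proves (3.1).

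*The map.* We have

$$
\gamma_k(\beta^k-g)=u(q_k)-u(q_{k-1})+\frac{z_k+\epsilon_kw_k}{1+\epsilon_k}.
$$

By Lemma B.1, the first difference is $O(s^3h_k)=O(\gamma_k\tau_k^{-2})$. The last term has $\|\cdot\|_m$-norm at most $M\mathsf E_k^{1/2}$. Since $\gamma_k\ge\max(\gamma,\theta k)$, the bound on $T^k-T$ in (3.2) follows from (B.6) and Sobolev embedding.

*The marginal.* Modulo constants,
$$\log(\rho/\nu)=\tilde b_k-b_k=(\tilde u-u)(q_k)+\tilde w_k-w_k.$$
By (B.2) and Lemmas A.1 and B.1,

$$
\|\log(\rho/\nu)\|_{m-1}\le Ms^4+s^2\|\tilde w_k\|_{m+1}+s|G|_s\le Ms^4+Ms\,\mathsf E_{k-1}^{1/2}.
$$

Since $\tau_k\ge\theta k^2/2$, this is at most $M(\tau_k^{-2}+\theta^N/k)$. Both $\rho$ and $\nu$ are probability densities, so the oscillation of $\log(\rho/\nu)$ bounds its supremum norm. Finally, $\mu^k(x)/\mu(x)$ is an average of $\nu/\rho$. This completes the proof of (3.2).

The bound (3.3) now follows from (2.1), (2.2), (3.1) and (3.2). ∎

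## Appendix C. The Analysis on a Grid

We prove Theorem 4.1. Let $S^n_\tau$ be the Sinkhorn map of the grid problem, and let $b_k^n$ and $\tilde b_k^n$ be its iterates in (2.3). Renormalizing the marginals changes $S_\tau^n$ only by an additive constant.

For a grid function $b$, define $\Sigma_\tau(b)$ by (A.9), with the kernel of $\mathcal K^\circ$ and with grid averages in place of integrals. This is a smooth function on all of $\mathbb T$. Call a function $v$ *slow* if $\|\nabla^jv\|_\infty\le M_js^{-j}$ for all $j\ge1$.

**Lemma C.1.** *Let $s$ be small and $ns\ge1$. Let $v$ be $M/s$-Lipschitz, and let $\eta$ be a grid function with $\|\eta\|_\infty\le1$.*

1. *The function $\Sigma_\tau(\tau g+v+\eta)-\tau g$ is slow, with constants that depend only on $M$, $\mu$ and $\nu$. Removing $\eta$ changes it by $O(s^{-j}\|\eta\|_\infty)$ in $C^j$.*
2. *On the grid, $(S^n_\tau-\Sigma_\tau)(\tau g+v+\eta)=O(e^{-\kappa\tau})$.*
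3. *If $v$ is slow, then $(\Sigma_\tau-S^\circ_\tau)(\tau g+v)=O(s^{-j}(ns)^{-i})$ in $C^j$, for all $i,j$.*

*Proof.* After unfolding, the first half of the map takes the logarithm of a lattice sum of the terms $\exp(v(y)+\eta(y)-\tau\hat c(x,y))$. The second half has the same form with $x$ and $y$ exchanged.

Put $r=|x-T(y)|/s$. The normalized terms have uniformly Gaussian tails in $r$. Every derivative of $\tau\hat c$ of order $j\ge1$ is $O(s^{-j}(1+r))$. Differentiating the logarithm in the free variable, and in the direction $\eta$, proves part 1 for each half. Composing the halves proves part 1 for $\Sigma_\tau$.

Part 2 follows from the estimate of $G_3$ in Lemma A.1, carried out with sums and in the supremum norm.

Suppose now that $v$ is slow. Normalize the summand by its value at $r=0$, and center and rescale the summation variable by $s$. The summand, and its $j$-th derivatives in the free variable multiplied by $s^j$, then range over bounded sets of Schwartz functions. They are sampled on a lattice of spacing $1/(ns)$. By Poisson summation, the sums and the integrals differ by $O((ns)^{-i})$ for every $i$.

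Apply this to both halves, and use part 1 to pass the error of the first half through the second. This proves part 3. ∎

*Proof of Theorem 4.1.* Put $\bar b_k=\Sigma_{\tau_k}(\tilde b^n_k)$ and $\eta_k=b_k^n-\bar b_k|_\Lambda$. Define $w_k$ and $\mathsf E_k$ as in Appendix B, with $\bar b_k$ in place of $b_k$. We claim that, for $k\ge k_0$ with $\tau_k\le n^{2-\delta}$:

- $\mathsf E_k\le\delta_0$;
- for $j=k-1,k$, the function $\bar b_j-\tau_jg$ is slow and $\eta_j=O(e^{-\kappa\tau_j})$.

For fixed $\gamma$, the index $k_0$ is bounded. Riemann sums converge, so up to that index the grid iterates converge to the continuous iterates as $n\to\infty$, uniformly in $\theta$. For $j=k_0-1,k_0$, it follows that
$$\bar b_j\to S^\circ_{\tau_j}(\tilde b_j)=b_j+O(e^{-\kappa\bar\tau})\quad\text{in }\|\cdot\|_{m+2}.$$
Section B.3 and Lemma C.1 then prove the claim at $k_0$, provided we choose $\bar\tau$ large, then $\gamma_*$ small, and finally $n_0$ large.

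Suppose that the claim holds at $k$ and that $\tau_{k+1}\le n^{2-\delta}$. Write $s=s_{k+1}$. Then
$$\tilde b^n_{k+1}=\tau_{k+1}g+v+\eta,$$
where $v=\tilde u(q_{k+1})+\tilde w_{k+1}$ is slow and $\eta=O(e^{-\kappa\tau_{k+1}})$.

The bound $\mathsf E_k\le\delta_0$ shows that $v$ is $M/s$-Lipschitz with a fixed $M$. Hence parts 1 and 2 of Lemma C.1 reproduce the second assertion with the same constants. Parts 1 and 3 give

$$
\big|\bar b_{k+1}-S^\circ_{\tau_{k+1}}(\tau_{k+1}g+v)\big|_s\le Me^{-\kappa\tau_{k+1}}+M_i\,s^{-m-3}(ns)^{-i}.
$$

We have $ns\ge n^{\delta/2}$ and $s\ge1/n$. So the last term is at most $s^{J+1}$ once $i$ and $n_0$ are large. These additional errors fit within the forcing term of (B.5). Therefore (B.5) holds, the claim propagates, and (B.6) follows.

The remaining arguments of Section B.4 apply with sums in place of integrals, and the terms $\eta_k$ contribute only exponentially small errors. They give the bounds on the multiplier and the row sums, and also
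$$\sum_{ij}\bar c(x_i,x_j)X^k_{ij}\le M/\tau_k.$$
Finally, weak duality gives $\sum_if(x_i)\mathbf r_i+\sum_jg(x_j)\mathbf c_j\le\mathrm{OT}_n$. The discrete form of (2.2) then yields the objective bound. ∎
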